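\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\St}[1]{\mathcal{S}_{#1}}
\newcommand{\CC}[1]{\mathbb{C}^{#1}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[An elementary proof of the Singh--Datta criterion]{An elementary proof of the Singh--Datta criterion for positive quantum capacity}
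\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is difficult to decide whether a quantum channel has positive quantum capacity. For finite-dimensional channels, Singh and Datta gave a sufficient condition, which compares two traces taken over the kernels of the output and environment states of a pure input. Their proof rests on the analytic perturbation theory of eigenvalues. We prove the same theorem from the spectral theorem, the Schmidt decomposition, and the scalar inequality $\log t\leq t-1$. The argument involves no derivatives, series expansions, or asymptotic estimates. Whenever the condition holds, it also gives an explicit positive lower bound on the coherent information of a single copy of the channel.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The \emph{quantum capacity} of a noisy channel $\Phi$ is the highest rate at which many independent uses of it can carry quantum information with vanishing error. According to the theorem of Lloyd, Shor, and Devetak \cite{Llo97,Sho02,Dev05}, it equals
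\begin{equation}\label{eq:capacity}
\cQ(\Phi)=\lim_{n\to\infty}\frac{\cQ^{(1)}(\Phi^{\otimes n})}{n},
\end{equation}
where the \emph{coherent information} is
\begin{equation}
\cQ^{(1)}(\Phi):=\max_\rho I_c(\rho;\Phi),\qquad I_c(\rho;\Phi):=S[\Phi(\rho)]-S[\Phi_c(\rho)].
\end{equation}
In these formulas $S$ is the von Neumann entropy, and the complementary channel $\Phi_c$ describes what the environment receives.

No fixed value of $n$ in Eq.~\eqref{eq:capacity} detects every positive capacity \cite{CEM15}, even among qubit depolarizing channels \cite{BLL26}. Conditions for positivity that can be checked by hand are therefore valuable. The following one is the main theorem of Singh and Datta \cite{SD22}, who applied it to depolarizing, Pauli, amplitude damping, and dephasing channels or their complements.

\begin{theorem}[Singh--Datta]\label{theorem:SD}
Consider a pair $\Phi,\Phi_c$ of finite-dimensional complementary channels, a pure input state $\proj{\psi}$, and any input state $\sigma$. Write $K_\psi$ and $K^c_\psi$ for the orthogonal projections onto the kernels of $\Phi(\proj{\psi})$ and $\Phi_c(\proj{\psi})$.
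\begin{itemize}
\item If $\Tr(K_\psi\Phi(\sigma))>\Tr(K^c_\psi\Phi_c(\sigma))$, then $\cQ(\Phi)\geq\cQ^{(1)}(\Phi)>0$.
\item If $\Tr(K_\psi\Phi(\sigma))<\Tr(K^c_\psi\Phi_c(\sigma))$, then $\cQ(\Phi_c)\geq\cQ^{(1)}(\Phi_c)>0$.
\end{itemize}
\end{theorem}

The proof in \cite{SD22} feeds the state $(1-\epsilon)\proj{\psi}+\epsilon\sigma$ into both channels. It invokes Rellich's theorem to expand every output eigenvalue in a convergent power series, and degenerate perturbation theory to identify the linear coefficients. It then differentiates the entropies term by term, bounds the remainders, and applies the mean value theorem.

We keep this input state and replace the analysis by one observation. In the entropy $-\Tr(X\log X)$ of a mixture $X=(1-\epsilon)A+\epsilon B$ of states on $\CC{n}$, \emph{the state $B$ inside the logarithm can be replaced by the identity matrix, at a cost of at most $n\epsilon$}. This takes a few lines to prove; see Lemma~\ref{lemma:replace}. After the replacement the logarithm is a function of $A$ alone, equal to $\log\epsilon$ on $\ker A$, and the theorem can be read off. We never need to know how the eigenvalues or eigenvectors of $X$ depend on $\epsilon$.

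The mechanism behind Theorem~\ref{theorem:SD} is a competition between entropy terms of order $\epsilon\log(1/\epsilon)$. Siddhu \cite{Sid21} isolated it under the name \emph{log-singularity}, using the same family of inputs and first-order perturbation theory; complements of qubit Pauli channels had been treated earlier by Leung and Watrous \cite{LW17}. Wu, Ma, and Fullwood \cite{WMF26} extended the derivative method to mixed base states and to second order, and Grace and Guha \cite{GG21} expanded the entropy under perturbations that enlarge the support. The closest result known to us that avoids eigenvalue expansions is due to Audenaert \cite[Theorem 1]{Aud11}: the relative entropy of $B$ with respect to $X$, divided by $\log(1/\epsilon)$, tends to the weight of $B$ on $\ker A$ as $\epsilon\to0$. His proof differentiates an integral representation of the matrix logarithm and uses l'H\^opital's rule. None of these results is used below. The classical inequalities behind our lemma are credited in Remark~\ref{remark:credit}.

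Since our estimates hold for every $\epsilon\in(0,1]$, they also turn the hypothesis of Theorem~\ref{theorem:SD} into an explicit lower bound on the capacity (Corollary~\ref{corollary:rate}). This bound is a by-product and is often very small. The aim of the paper is the shorter proof.

\section{Prerequisites}\label{sec:prereq}

We write $\M{d}$ for the complex $d\times d$ matrices, $\iden$ for the identity matrix, and $\St{d}\subset\M{d}$ for the states, that is, the positive semi-definite matrices of unit trace. The relation $A\leq B$ is the positive semi-definite order, so every state satisfies $0\leq\rho\leq\iden$. Functions of Hermitian matrices are defined by the spectral theorem, and $S(\rho)=-\Tr(\rho\log\rho)$ with $0\log0=0$. Logarithms are natural; rates are converted to qubits by dividing by $\log 2$. For general background, see \cite{Wat18}.

A pair of \emph{complementary channels} $\Phi:\M{d}\to\M{d_{\out}}$, $\Phi_c:\M{d}\to\M{d_{\env}}$ is given by an isometry $V:\CC{d}\to\CC{d_{\out}}\otimes\CC{d_{\env}}$ through
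\begin{equation}
\Phi(\rho)=\Tr_{\env}(V\rho V^\dagger),\qquad \Phi_c(\rho)=\Tr_{\out}(V\rho V^\dagger).
\end{equation}
The definition is symmetric in the two channels. We use two of its standard consequences.
\begin{itemize}
\item The states $\Phi(\proj{\psi})$ and $\Phi_c(\proj{\psi})$ have the same non-zero eigenvalues, with multiplicities. In both cases these are the numbers $s_i>0$ in the Schmidt decomposition $V\ket{\psi}=\sum_i\sqrt{s_i}\,\ket{a_i}\otimes\ket{b_i}$.
\item Entropy is additive on product states, so $I_c(\rho^{\otimes n};\Phi^{\otimes n})=nI_c(\rho;\Phi)$, and hence $\cQ(\Phi)\geq\cQ^{(1)}(\Phi)$.
\end{itemize}

\section{Main results}\label{sec:main}

We bound the coherent information of $\rho(\epsilon)=(1-\epsilon)\proj{\psi}+\epsilon\sigma$ from below in three steps.
\begin{itemize}
\item Inside the logarithms of the two entropies, replace $\Phi(\sigma)$ and $\Phi_c(\sigma)$ by identity matrices.
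\item Each entropy is now replaced by a sum of two terms, one from $\proj{\psi}$ and one from $\sigma$. The terms from $\proj{\psi}$ cancel exactly, by the Schmidt decomposition.
\item In the terms from $\sigma$, each kernel carries the weight $\log(1/\epsilon)$, and all other eigenspaces carry weights bounded independently of $\epsilon$.
\end{itemize}

\begin{remark}\label{remark:credit}
The two inequalities that justify the first step (Lemma~\ref{lemma:replace}) are instances of classical facts: the operator monotonicity of the logarithm \cite[Chapter V]{Bha97} and Klein's inequality \cite{Rus02}. We prove the instances directly, so neither fact is assumed. Regularizing a logarithm by adding a multiple of the identity is also an old device; see, for example, \cite{LFW98}. Our contribution is to combine these ideas so that the exact cancellation in the second step takes the place of perturbation theory.
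\end{remark}

These steps are carried out in full in the Methods section~\ref{sec:methods}. They give the following inequality.

\begin{theorem}\label{theorem:main}
Consider complementary channels $\Phi:\M{d}\to\M{d_{\out}}$, $\Phi_c:\M{d}\to\M{d_{\env}}$ and states $\proj{\psi},\sigma\in\St{d}$. Let $s$ be the smallest non-zero eigenvalue of $\Phi(\proj{\psi})$ and, with $K_\psi,K^c_\psi$ as in Theorem~\ref{theorem:SD}, put
\[
\Delta:=\Tr(K_\psi\Phi(\sigma))-\Tr(K^c_\psi\Phi_c(\sigma)).
\]
Then, for every $\epsilon\in(0,1]$, the state $\rho(\epsilon)=(1-\epsilon)\proj{\psi}+\epsilon\sigma$ satisfies
\begin{equation}\label{eq:main}
I_c(\rho(\epsilon);\Phi)\geq\epsilon\left[\Delta\log\frac1\epsilon-\log\frac1s-d_{\env}\right].
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem:SD}]
If $\Delta>0$, the right side of Eq.~\eqref{eq:main} is positive for small $\epsilon$, so $\cQ(\Phi)\geq\cQ^{(1)}(\Phi)>0$. If $\Delta<0$, exchange $\Phi$ and $\Phi_c$.
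\end{proof}

A specific choice of $\epsilon$ makes the conclusion quantitative.

\begin{corollary}\label{corollary:rate}
In the setting of Theorem~\ref{theorem:main}, if $\Delta>0$, then
\begin{equation}
\cQ(\Phi)\geq\cQ^{(1)}(\Phi)\geq\Delta\exp\left(-1-\frac{d_{\env}+\log(1/s)}{\Delta}\right).
\end{equation}
If $\Delta<0$, the same bound holds with $\Phi_c$, $|\Delta|$, $d_{\out}$ in place of $\Phi$, $\Delta$, $d_{\env}$.
\end{corollary}
\begin{proof}
Choose $\log(1/\epsilon)=1+(d_{\env}+\log(1/s))/\Delta$, so that the bracket in Eq.~\eqref{eq:main} equals $\Delta$. Exchanging the channels reverses the sign of $\Delta$ and leaves $s$ unchanged.
\end{proof}

\section{Applications}\label{sec:applications}

The consequences drawn from Theorem~\ref{theorem:SD} in \cite{SD22} no longer depend on perturbation theory. To illustrate the explicit bound, consider the generalized Pauli channel
\[
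\Phi_P(\rho)=\sum_{i,j=0}^{d-1}p_{ij}U_{ij}\rho U_{ij}^\dagger,\qquad U_{ij}\ket{k}=\omega^{jk}\ket{k+i \bmod d},
\]
where $\omega$ is a primitive $d$-th root of unity and the entries of $P=(p_{ij})$ form a probability distribution. Positivity in the next statement is due to \cite[Section 4.2]{SD22}, and to \cite{LW17} for $d=2$.

\begin{corollary}
Suppose that $P$ has at least $d+1$ non-zero entries and that all its row sums $r_i=\sum_jp_{ij}$ are positive. Put $r=\min_ir_i$ and $\delta=\sum_{i,j}p_{ij}(1-p_{ij}/r_i)$. Then $\delta>0$, and the complement $\Phi_P^c$ defined by $V=\sum_{i,j}\sqrt{p_{ij}}\,U_{ij}\otimes\ket{ij}$ satisfies
\[
\cQ^{(1)}(\Phi^c_P)\geq\delta\exp\left(-1-\frac{d+\log(1/r)}{\delta}\right).
\]
\end{corollary}
\begin{proof}
Some row has two non-zero entries, so $\delta>0$. Take $\ket{\psi}=\ket{0}$ and $\sigma=\iden/d$. Then $V\ket{0}=\sum_i\ket{i}\otimes\ket{v_i}$, where the vectors $\ket{v_i}=\sum_j\sqrt{p_{ij}}\,\ket{ij}$ are orthogonal with squared norms $r_i$. Hence $s=r$, $K_\psi=0$, and $K^c_\psi=\iden-\sum_i\proj{v_i}/r_i$. The $U_{ij}$ are orthogonal in the trace inner product, so $\Phi^c_P(\sigma)=\sum_{i,j}p_{ij}\proj{ij}$. Thus $-\Delta=1-\sum_{i,j}p_{ij}^2/r_i=\delta$, and Corollary~\ref{corollary:rate} applies.
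\end{proof}

\section{Discussion}

The Singh--Datta criterion follows from a single inequality, Eq.~\eqref{eq:main}, which is proved at a fixed value of $\epsilon$. The perturbative proof has to follow the eigenvalues because the outputs of $\proj{\psi}$ and $\sigma$ need not commute. Replacing one of them by the identity removes that obstacle, and degenerate or vanishing eigenvalues then need no separate treatment.

Two questions are not addressed here.
\begin{itemize}
\item We have not optimized the constant $d_{\env}+\log(1/s)$. What is the best constant in Eq.~\eqref{eq:main} for given $s$ and given dimensions?
\item Like Theorem~\ref{theorem:SD}, our inequality is inconclusive when $\Delta=0$. Can a different matrix inside the logarithm give equally short proofs of second-order criteria, such as those of \cite{WMF26}?
\end{itemize}

\section{Methods}\label{sec:methods}

\subsection{An entropy estimate}

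\begin{lemma}\label{lemma:replace}
For $A,B\in\St{n}$ and $\epsilon\in(0,1]$, put $X=(1-\epsilon)A+\epsilon B$ and $M=(1-\epsilon)A+\epsilon\iden$. Then
\begin{equation}
-\Tr(X\log M)\leq S(X)\leq-\Tr(X\log M)+n\epsilon.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $M$ is positive definite, and $X\leq M\leq X+\epsilon\iden$ because $0\leq B\leq\iden$. Let $\ket{u}$ be a unit eigenvector of $X$ with eigenvalue $x>0$. Then $\ev{u}{M}\leq x+\epsilon$. Also $x\ev{u}{M^{-1}}\leq1$, since for $\ket{w}=M^{-1}\ket{u}$ we have
\[
x\ev{u}{M^{-1}}^2=x|\langle u|w\rangle|^2\leq\ev{w}{X}\leq\ev{w}{M}=\ev{u}{M^{-1}}.
\]
Applying $1-1/t\leq\log t\leq t-1$ to the eigenvalues of $M/x$ therefore gives
\[
0\leq1-x\ev{u}{M^{-1}}\leq\ev{u}{\log M}-\log x\leq\frac{\ev{u}{M}}{x}-1\leq\frac{\epsilon}{x}.
\]
Multiply by $x$ and sum over an orthonormal eigenbasis of the range of $X$. The result is $0\leq\Tr(X\log M)+S(X)\leq n\epsilon$.
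\end{proof}

\subsection{Cancellation and the proof of Theorem~\ref{theorem:main}}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Let $A,B$ be the images of $\proj{\psi},\sigma$ under $\Phi$, and let $A_c,B_c$ be their images under $\Phi_c$. With $f(t)=-\log((1-\epsilon)t+\epsilon)$, Lemma~\ref{lemma:replace} gives
\begin{align*}
S[\Phi(\rho(\epsilon))]&\geq(1-\epsilon)\Tr(Af(A))+\epsilon\Tr(Bf(A)),\\
S[\Phi_c(\rho(\epsilon))]&\leq(1-\epsilon)\Tr(A_cf(A_c))+\epsilon\Tr(B_cf(A_c))+d_{\env}\,\epsilon.
\end{align*}
The first terms on the right are equal, because $A$ and $A_c$ have the same non-zero eigenvalues. These eigenvalues lie in $[s,1]$, where $0\leq f(t)\leq\log(1/t)\leq\log(1/s)$, while $f(0)=\log(1/\epsilon)$. Hence
\[
\Tr(Bf(A))\geq\Tr(K_\psi B)\log\frac1\epsilon,\qquad
\Tr(B_cf(A_c))\leq\Tr(K^c_\psi B_c)\log\frac1\epsilon+\log\frac1s.
\]
Subtracting the two entropy bounds now yields Eq.~\eqref{eq:main}.
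\end{proof}

\end{document}
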